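# On the Statistical Limit of Community Detection from Pairwise Projections of Mixed-Order Hypergraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Group interactions are often recorded only through the number of groups that contain each pair of nodes. We determine what this projection costs in community detection. For a homogeneous hypergraph stochastic block model with $K$ communities and hyperedges of several orders, we find the exponent of the minimax mis-match ratio given the projection. The orders may have comparable degrees, or polynomially different degrees if ordinary edges are among the densest. Each order has one of three fates. If its hyperedges outnumber the accidental cliques of the same size, it contributes its full Rényi exponent. Otherwise it either merges with other such orders into a single Chernoff term with one shared parameter, or, if it is relatively sparse, contributes nothing to first order. With comparable degrees the exponent is a staircase, with a step at degree $n^{(d-1)/(d+1)}$ for each order $d\ge3$. The converse holds for all estimators. It uses an entropy argument to show that the projection conceals both how the neighbors of a node are grouped and which order each of them came from.

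## I. INTRODUCTION

Community detection asks for the hidden labels of $n$ nodes, given their interactions. When interactions involve groups, the data form a hypergraph. In practice the hypergraph is often replaced by its *projection* $W$, also called the similarity matrix, where $W_{ij}$ counts the hyperedges containing $i$ and $j$. The statistical value of beyond-pairwise data is the gap between what the hypergraph allows and what $W$ allows.

The first side of this comparison is well understood. Building on the graph result of Zhang and Zhou [1], Lin, Chien and Wang [2] showed that the minimax exponent for 3-uniform hypergraphs is a weighted sum of Rényi divergences. They set out to quantify the gain from group interactions, and proposed mixed orders as a further problem. Higher uniform orders are treated in [3], and non-uniform models in [4].

Two lines of work concern $W$. The first analyzes particular algorithms, namely minimum bisection, semidefinite programming and spectral methods [5]–[7]. Their thresholds are generally worse than the hypergraph threshold. The second tries to invert the projection. At logarithmic degree this is possible, so nothing is lost [8]. A $d$-uniform random hypergraph of degree $n^\delta$ can be reconstructed from $W$ if $\delta<\frac{d-1}{d+1}$, and not even partially if $\delta>\frac{d-1}{d+1}$ [9]. Morgan and Guo [10] give a sufficient condition for reconstruction with mixed orders, and noisy projections are studied in [11]. Failure of reconstruction does not determine the limit of community detection, since $W$ could hide each hyperedge and still retain the aggregate statistics that identify a label.

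Our main contribution is the minimax exponent given $W$ for mixed-order models. It covers any fixed $K$ and every diverging signal strength, and needs no assortativity. The orders interact. They can dilute or cancel one another, and uninformative ordinary edges can remove the entire exponent of a higher order.

The visibility criterion and the clique counts that we use appear in [9], [10], and the Chernoff function $\psi_d$ below appears for two communities in [5]–[7]. We also borrow the reduction to one node [1], [2], entropy bounds by random ordering [12], sequential coupling [13], and estimation by pairwise tests [14]. There are two new steps. In the converse, replicating a planted labeling turns a coarse entropy bound into one that is accurate on the scale of the signal. In the achievability part, clique packings simulate hypergraph statistics with exponentially small failure probability.

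## II. PROBLEM FORMULATION

*Notations:* A *slot* is a set of nodes that may become a hyperedge. For a family or multiset $B$ of node sets, $(\partial B)_{ij}$ counts its members containing $i$ and $j$. We write $H$ for entropy, $\mathrm{KL}$ for relative entropy and $\|\cdot\|$ for the $\ell_1$ norm. $\mathrm{KL}(X|\mathcal Y\,\|\,P)$ is the expected divergence of the conditional law of $X$ from $P$. Constants $c,C>0$ do not depend on $n$, and $f\ll g$ means $f=o(g)$.

### A. Hypergraph Model

Fix $K\ge2$ and a set of orders $\mathcal D\subseteq\{2,\dots,L\}$. For $d\in\mathcal D$, let $p_d:[K]^d\to(0,1)$ be invariant under permuting its arguments and under renaming the communities. It may depend on $n$. Given $\sigma:[n]\to[K]$, each slot $e$ of order $d\in\mathcal D$ is a hyperedge independently with probability $p_d(\sigma_e)$. We denote the hypergraph by $A$, with indicators $A_e$. Only $W=\partial A$ is observed. Put

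$$\theta_d=\min p_d,\quad \Delta_d=n^{d-1}\theta_d,\quad \Delta=\max_d\Delta_d,\quad w=\frac{\Delta}{n},\quad \lambda_d=\frac{w^{\binom d2}}{\theta_d}.$$

Up to constants, $\Delta_d$ is the degree in order $d$ and $w$ is the density of $W$. The ratio $\lambda_d$ compares accidental $d$-cliques with true hyperedges. We assume the following.

- **(A1)** $\max p_d=O(\theta_d)$ and $1\le\Delta_d\le n/\log n$ for all $d\in\mathcal D$.
- **(A2)** Each order $d\ge3$ is either *visible* ($\lambda_d\to0$) or *dissolved* ($\lambda_d\to\infty$). Order 2 counts as dissolved. The two sets of orders are denoted by $\mathcal V$ and $\mathcal U$.
- **(A3)** Either $\Delta_d=\Theta(\Delta)$ for all $d\in\mathcal U$, or $2\in\mathcal D$ and $\Delta_2=\Theta(\Delta)$.

### B. Performance Measure

Let $n'=n/K$. As in [2], the parameter space $\Theta^0$ consists of the assignments whose community sizes lie in $[(1-\eta)n',(1+\eta)n']$, where $2/n'\le\eta\to0$. Let $\mathrm{dist}(\sigma,\hat\sigma)$ be the Hamming distance minimized over renamings of the communities. The minimax risk is

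$$\mathrm R^*_W=\inf_{\hat\sigma(W)}\ \sup_{\sigma\in\Theta^0}\ \frac1n\,\mathbb E_\sigma\,\mathrm{dist}(\sigma,\hat\sigma).$$

## III. MAIN RESULTS

### A. Contributions

Consider deciding between labels 1 and 2 for one node. For a tuple of labels $x$, let $s(x)$ be its number of 1's minus its number of 2's, and let $\bar x$ be $x$ with 1 and 2 exchanged. For $x\in[K]^{d-1}$, put $\mu_d(x)=\frac{(n')^{d-1}}{(d-1)!}p_d(1,x)$. Define

$$E_d=\frac12\sum_x\Big(\sqrt{\mu_d(x)}-\sqrt{\mu_d(\bar x)}\Big)^2,\qquad \psi_d(t)=\sum_x\mu_d(x)\big(1-e^{-ts(x)}\big),$$

and let $E=\sum_dE_d$.

**Main Theorem:** *Assume (A1)–(A3). If $E\to\infty$, then*

$$\log \mathrm R^*_W=-E_W+o(E),\qquad E_W\triangleq\sum_{d\in\mathcal V}E_d+\max_{t\in\mathbb R}\sum_{d\in\mathcal U}\psi_d(t).\tag{1}$$

Under the same assumptions, the two halves are as follows.

**Theorem 3.1:** $\mathrm R^*_W\ge\exp(-E_W-o(E))$.

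Section IV proves this by constructing a reference law under which both labels of one node have likelihood ratio at least $e^{-E_W-o(E)}$.

**Theorem 3.2:** $\mathrm R^*_W\le\exp(-E_W+o(E))$.

Section V proves this by combining tests between pairs of assignments.

### B. Comparison with Hyperedge Observation

When $A$ itself is observed, the exponent is $E$. This agrees with [2], [3], and follows from our proofs by treating every order as visible. Hence $E-E_W$ is the gain from observing hyperedges.

Call a dissolved order *merged* if $\Delta_d=\Theta(\Delta)$, and *drowned* if $\Delta_d=o(\Delta)$. Visible orders lose nothing, and merged orders must share one parameter $t$. By Lemma 3.1 below, deleting the drowned orders from (1) changes $E_W$ by only $o(E)$.

**Corollary 3.1:** *If $\Delta_d=\Theta(\Delta)$ for all $d$, then order $d\ge3$ is visible for $\Delta\ll n^{(d-1)/(d+1)}$ and merged for $\Delta\gg n^{(d-1)/(d+1)}$. Thus $E_W=E$ for $\Delta\ll n^{1/2}$, and orders $3,4,5,\dots$ move into the maximum in (1) at degrees $n^{1/2},n^{3/5},n^{2/3},\dots$*

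In the model of [2], triples meeting one, two and three communities have probabilities $p,q,r$. There

$$\frac{\psi_3(t)}{(n')^2}=\frac12\Big[p(1-e^{-2t})+q(1-e^{2t})\Big]+(K-2)\Big[q(1-e^{-t})+r(1-e^{t})\Big].$$

Maximizing the brackets separately gives $(\sqrt p-\sqrt q)^2$ and $(\sqrt q-\sqrt r)^2$, which are asymptotically the two divergences of [2]. Above degree $\sqrt n$ they must be maximized together. The two answers agree exactly when $K=2$ or $p/q=(q/r)^2$.

With mixed orders, even $K=2$ can lose the whole exponent. Add ordinary edges of comparable degree with $p_2(1,1)-p_2(1,2)=-n'(p-q)$. Then $E_W=E_2+E_3$ for $\Delta\ll\sqrt n$, while $E_W=0$ for $\Delta\gg\sqrt n$.

### C. Implications for Exact Recovery

Suppose that $E=O(\log n)$. If $\liminf E_W/\log n>1$, then $n\mathrm R^*_W\to0$, so exact recovery from $W$ is possible. If $\limsup E_W/\log n<1$, the minimax expected number of errors grows polynomially. The following case shows how much pairwise noise the model of [2] tolerates.

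**Corollary 3.2:** *Let $(p,q,r)=(a_1,a_2,a_3)\frac{\log n}{n^2}$ with positive constants that are not all equal. Add to the projection an independent Erdős–Rényi graph of mean degree $\Delta_2\in[\log n,n/\log n]$. If $\Delta_2\ll(n\log n)^{1/3}$, then*

$$-\frac{\log\mathrm R^*_W}{\log n}\to\frac{\frac12(\sqrt{a_1}-\sqrt{a_2})^2+(K-2)(\sqrt{a_2}-\sqrt{a_3})^2}{K^2},$$

*as if the hypergraph were observed without noise. If $\Delta_2\gg(n\log n)^{1/3}$, then $\mathrm R_W^*=n^{-o(1)}$ for every choice of the constants.*

### D. Two Elementary Estimates

Let $\varepsilon_d=\max p_d/\theta_d-1$, $\kappa=\sqrt{E/\Delta}$ and $\kappa_d=\min\{1,\sqrt{E/\Delta_d}\}$.

**Lemma 3.1:** *We have $\psi_d\le E_d=\Theta(\varepsilon_d^2\Delta_d)$. Hence $\varepsilon_d+\kappa=O(\kappa_d)$, and $\kappa_d^2\Delta_d\le E$. If $\mathcal U\neq\emptyset$, then $\psi=\sum_{d\in\mathcal U}\psi_d$ satisfies $\psi''\le-c\Delta$, and its maximizer is $O(\kappa)$. For $t=O(\kappa)$, we have $\psi_d(t)=O(E\sqrt{\Delta_d/\Delta})$.*

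*Proof:* Any two tuples are joined by at most $d$ single changes, so some single change alters $p_d$ by at least $\varepsilon_d\theta_d/d$. By symmetry it may be taken to change the first label from 1 to 2. This gives the order of $E_d$.

If $f(\bar x)=-f(x)$, pairing $x$ with $\bar x$ gives

$$\sum_x\mu_d(x)(1-e^{-f(x)})\le E_d,\quad\text{with equality at } f(x)=\tfrac12\log\tfrac{\mu_d(x)}{\mu_d(\bar x)}.\tag{2}$$

The same pairing gives

$$2\psi_d(t)=\sum_x\Big[(\mu_d(x)-\mu_d(\bar x))\sinh ts(x)-(\mu_d(x)+\mu_d(\bar x))(\cosh ts(x)-1)\Big].\tag{3}$$

This yields the last claim and $\psi'(0)=O(\sqrt{E\Delta})$. The all-1 and all-2 tuples give $\psi_d''\le-c\Delta_d$, and (A3) finishes the proof. ∎

Let $S$ be a set of $u$ nodes, with $3\le u\le L$. A *cover* of $S$ is a set of at most $\binom u2+1$ hyperedges, each meeting $S$ in at least two nodes, such that every pair in $S$ lies in one of them. It is *proper* if no member contains $S$.

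**Lemma 3.2:** *Let slots of each order $d$ be present independently with probability $O(\theta_d)$.*

*(a) The expected number of proper covers of $S$ is $O(\max\{n^{1-u},w^{\binom u2}\})$.*

*(b) Let $u\in\mathcal U$, and use only hyperedges of order at most $u$. The expected number of covers is $O(w^{\binom u2})$. Covers with a member that meets $S$ in three or more nodes, or has a drowned order, contribute $o(w^{\binom u2})$.*

*Proof:* The expected number of hyperedges containing a given $\nu$-set is $O(wn^{2-\nu})$. If $w\ge n^{-2/u}$ and $2\le\nu<u$, then $wn^{2-\nu}\le w^{\binom\nu2}$. Multiplying over the members proves (a) for such $w$. The product is increasing in $w$, which handles smaller $w$.

In (b), $w^{\binom u2}\gg\theta_u\ge n^{1-u}$, so $w\gg n^{-2/u}$. Hence $wn^{2-\nu}=o(w^{\binom\nu2})$ for $3\le\nu<u$. The member $S$ itself contributes a factor $O(\theta_u)=o(w^{\binom u2})$. A drowned member with $\nu=2$ contributes a factor $o(w)$. ∎

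## IV. MINIMAX LOWER BOUND

It suffices to work along a subsequence on which every $\Delta_d/\Delta$ converges. Each dissolved order is then merged or drowned. Let $\mathcal M$ be the set of merged orders. By (A3), $2\in\mathcal M$ whenever some order is drowned.

Fix $\sigma$ with all community sizes within 1 of $n'$. Pick a node of label 1 and call it $0$. Let $\sigma'$ be obtained by giving this node label 2.

**Lemma 4.1:** *For large $n$, $\mathrm R^*_W\ge\frac1{8K^2}\sum_W\min\{\mathbb P_\sigma(W),\mathbb P_{\sigma'}(W)\}$.*

We bound this overlap by passing to a more informative experiment.

*Random labels.* Fix a set $V\not\ni0$ of $n_0=\lfloor n-n/\sqrt{\log n}\rfloor$ nodes. A labeling $\tau\in[K]^V$ *fits* if it extends to a rearrangement of $\sigma$ on the nodes other than 0. Fix such an extension when it fits, and an arbitrary extension otherwise. Under $P_a$, $a\in\{1,2\}$, the labeling $\tau$ is uniform, node 0 has label $a$, and $A$ follows the model.

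A slot is *inner* if its order is in $\mathcal U$ and it lies in $V\cup\{0\}$. A *link slot* is an inner slot containing 0. For such a slot, $\tau_e$ lists the labels of $e\setminus\{0\}$. Let $M$ be the set of link hyperedges, and $M_d$ its part of order $d$. If $\mathcal U=\emptyset$, there are no inner slots, and the terms $U$ and $F$ in (5) below are zero.

*Tilting.* In this section and Appendix A, compute $\mu_d$ and $\psi_d$ for $d\in\mathcal U$ from the odds $\tilde p_d=p_d/(1-p_d)$. Each coefficient in (3) changes by a factor $1+o(1)$, so $E_W$ changes by $o(E)$. Let $t$ maximize $\psi$. Define $\vartheta_d\in(0,1)$ and a law $\omega_d$ on $[K]^{d-1}$ by

$$\tilde p_d(1,x)e^{-ts(x)}=\frac{\vartheta_d}{1-\vartheta_d}K^{d-1}\omega_d(x).\tag{4}$$

Let $\pi_d$ be the one-coordinate marginal of $\omega_d$. Let $\pi$ be the average of the $\pi_d$, $d\in\mathcal U$, with weights proportional to $(d-1)\sum_x\mu_d(x)e^{-ts(x)}$. The equation $\psi'(t)=0$ says that $\pi(1)=\pi(2)$. All these laws are bounded below. The law $\omega_d$ is within $O(\kappa_d)$ of uniform, and $\pi$ is within $O(\kappa)$ of uniform.

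*Colors.* Choose integer constants $k<k'$ such that $\rho_d=\vartheta_d/k$ satisfies $\rho_d\le p_d\le k'\rho_d$ for all $d\in\mathcal U$. Under $P_a$ we generate and color the inner slots as follows.

- An inner slot avoiding 0 receives each color in $[k']$ with probability $\rho_d$, and is otherwise uncolored. Color 1 makes it a hyperedge. Any other color makes it a hyperedge with probability $(p_d(\tau_e)-\rho_d)/((k'-1)\rho_d)$. An uncolored slot is absent.
- A link hyperedge receives a uniform color in $[k]$. An absent link slot receives each color in $[k']\setminus[k]$ with probability $\rho_d/(1-\vartheta_d)$.

The *concealed* hyperedges are those of $M$ together with the color-1 slots avoiding 0. Let $W^\circ$ be their projection. Let $\mathcal G$ consist of $W^\circ$, the list of all other colored slots with their colors, and the number of link hyperedges of each color through each $j\in V$. We reveal $\mathcal G$, $\tau$ and all unconcealed hyperedges. These determine $W$.

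*Reference law.* Under $Q$, every inner slot independently receives each color with probability $\rho_d$. This determines $M$, $\mathcal G$ and $N=\{j:W^\circ_{0j}\ge1\}$. The labels $\tau_j$ are then drawn independently, from $\pi$ on $N$ and uniformly elsewhere. The remaining hyperedges are drawn as under $P_1$, except that non-inner slots through 0 have probability $\sqrt{p_d(1,x)p_d(2,x)}$.

Under $Q$, the link $M$ is independent of the other revealed data given $\mathcal G$. Put $\phi_d=\omega_d/\pi^{\otimes(d-1)}$. By (4), the revealed data have log-likelihood ratio

$$\log\frac{dP_1}{dQ}=U_0+U+F.\tag{5}$$

Here $U_0$ is the contribution of the non-inner slots through 0, and

$$U=\sum_{\text{link slots }e}\log\frac{1-p_{|e|}(1,\tau_e)}{1-\vartheta_{|e|}}+\sum_{j\in N}\Big[tW^\circ_{0j}s(\tau_j)+(W^\circ_{0j}-1)\log(K\pi(\tau_j))\Big],$$

$$F=\log\mathbb E_Q\Big[\prod_{e\in M}\phi_{|e|}(\tau_e)\,\Big|\,\mathcal G,\tau\Big].$$

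**Lemma 4.2:** *With $Q$-probability $1-o(1)$, $\tau$ fits and $U_0+U=-E_W+o(E)$.*

The term $F$ averages over all decompositions of $W^\circ$ into hyperedges, and is the main difficulty. We control it through entropy. All statements below refer to the coloring under $Q$.

Let $N^1=\{j:W^\circ_{0j}=1\}$. For $j\in N^1$, let $O_j$ be the order of the link hyperedge through $j$ if that order is merged, and let $O_j=2$ if it is drowned. Put $v_d=\rho_d\binom{n_0-1}{d-2}$, and let $\alpha$ be the law on $\mathcal M$ proportional to $v_d$.

For $d\in\mathcal U\setminus\{2\}$, let $\mathcal G_d$ be $\mathcal G$ together with the colored concealed hyperedges of the following orders: all except $d$ if $d$ is merged, and all except $2$ and $d$ if $d$ is drowned. In both cases $\mathcal G_d$ determines $O$.

**Lemma 4.3:** *(a) $H(M_d|\mathcal G_d)\ge\mathbb E|M_d|\log\lambda_d-C\Delta_d$ for $d\in\mathcal U\setminus\{2\}$.*

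*(b) $\mathrm{KL}(O|\mathcal G\,\|\,\alpha^{\otimes N^1})=o(\Delta)$.*

Next we plant labels that depend on $M$. Call a link hyperedge $e$ *isolated* if $e\setminus\{0\}\subseteq N^1$. Put $b_j=\pi_{O_j}$ on $N^1$ and $b_j=\pi$ on $N\setminus N^1$. Given the coloring, draw $\tau'\in[K]^N$ by independently labeling each isolated hyperedge of order $d$ from $\omega_d$, and each remaining $j$ from $b_j$.

**Lemma 4.4:** *Let $\hat\pi_j$ be the law of $\tau'_j$ given $(\mathcal G,\tau'_{<j})$. Then $\mathbb E\sum_{j\in N}\|\hat\pi_j-\pi\|^2=o(E)$.*

So the planted labels look nearly i.i.d. to an observer of $\mathcal G$. This gives the bound we need.

**Lemma 4.5:** *With $Q$-probability $1-o(1)$, $F\ge-o(E)$.*

Lemmas 4.1–4.5 are proved in Appendix A.

*Proof of Theorem 3.1:* By (5) and Lemmas 4.2 and 4.5, with $Q$-probability $1-o(1)$ the labeling fits and $dP_1/dQ\ge e^{-E_W-o(E)}$. Since $\pi(1)=\pi(2)$, exchanging the roles of labels 1 and 2 produces the same $Q$. The same bound therefore holds for $P_2$, and

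$$\int_{\{\tau\text{ fits}\}}\min\{dP_1,dP_2\}\ge(1-o(1))e^{-E_W-o(E)}.$$

For each fitting $\tau$, the overlap of the two laws of $W$ equals that in Lemma 4.1. Revealing more can only decrease the overlap. The theorem follows. ∎

## V. MINIMAX UPPER BOUND

We first show that linear statistics of the visible orders can be computed from $W$ with negligible error.

**Lemma 5.1:** *Fix $\delta,B>0$. Let $\sigma,\sigma'$ agree outside a set $Z$ of $m\ge1$ nodes. Let $h_e=O(\kappa_{|e|})$ be weights supported on the slots of visible order that meet $Z$. For large $n$, uniformly in these choices, there is a function $\hat T(W)$ such that*

$$\mathbb P\Big\{\Big|\hat T(W)-\sum_eh_eA_e\Big|>\delta mE\Big\}\le e^{-BmE}$$

*under both $\mathbb P_\sigma$ and $\mathbb P_{\sigma'}$.*

The lemma also applies if dissolved slots carry weights $h_e=\sum_{\{i,j\}\subseteq e}g_{ij}$, where $g_{ij}=O(\kappa)$ is supported on pairs meeting $Z$. Indeed, their contribution is $\sum_{i<j} g_{ij}W_{ij}$ minus a statistic of the visible orders. This provides the following tests.

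**Lemma 5.2:** *Suppose $\liminf E_W/E>0$, and fix a small $\gamma>0$. For large $n$ and any $\sigma,\sigma'\in\Theta^0$ at distance $m\ge1$, some test based on $W$ has both error probabilities at most*

$$\begin{cases}\exp\big(-m(E_W-C\gamma E)\big),&m\le\gamma n,\\ \exp(-c_\gamma nE),&m>\gamma n.\end{cases}$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 3.2:* Pass to a subsequence on which $E_W/E$ converges. If the limit is 0, the claim follows from $\mathrm R_W^*\le1$.

Otherwise, identify assignments that differ by a renaming, and run one test for each pair. Let $\mathrm{rad}(\sigma)$ be the largest distance from $\sigma$ to an assignment that beats it, or 0 if there is none. Let $\hat\sigma$ minimize $\mathrm{rad}$. If $\hat\sigma$ differs from the truth $\sigma$, one of the two beats the other. Hence $\mathrm{dist}(\sigma,\hat\sigma)\le\mathrm{rad}(\sigma)$.

At most $(enK/m)^m$ assignments lie at distance $m$ from $\sigma$. Put $m_0=e^2nK\exp(-E_W+C\gamma E)$. For $m\le\gamma n$, the union bound gives $\mathbb P\{\mathrm{rad}(\sigma)=m\}\le(m_0/(em))^m$. For $m>m_0$, $m$ times this bound is at most $m_0e^{-m}$. Therefore

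$$\mathrm R^*_W\le\frac{2m_0}{n}+K^ne^{-c_\gamma nE}\le C\exp(-E_W+C\gamma E).$$

Let $\gamma\downarrow0$. ∎

## VI. EXTENSIONS

The following questions remain open.

- *Critical densities.* We do not treat $\lambda_d=\Theta(1)$, or degrees above $n/\log n$.
- *Removing (A3).* A visible order that dominates all others might be subtracted from $W$, exposing sparser ones. Hiding a sparse order behind a dissolved order $d\ge3$ involves divisibility constraints that our entropy bounds do not resolve.
- *Vanishing exponent.* When $E_W=o(E)$, the theorem gives only $\mathrm R_W^*=e^{-o(E)}$.
- *Efficient algorithms.* Like the estimator in [2], ours uses the model parameters and an exhaustive search.

## APPENDIX A: PROOFS FOR THE LOWER BOUND

### A. Proof of Lemma 4.1

Let $\ell_i(\sigma,\hat\sigma)$ be $1/n$ times the number of $j$ for which $\sigma$ and $\hat\sigma$ disagree on whether $i$ and $j$ share a community. Then $\sum_i\ell_i\le2\,\mathrm{dist}(\sigma,\hat\sigma)$.

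Suppose that $\sigma,\sigma'\in\Theta^0$ differ only at $i$. Then $\ell_i(\sigma,\hat\sigma)+\ell_i(\sigma',\hat\sigma)\ge1/K$. So $\mathbb E_\sigma\ell_i+\mathbb E_{\sigma'}\ell_i$ is at least $1/K$ times the overlap.

Apply one uniformly random permutation of the nodes to our $\sigma$, $\sigma'$ and node 0. The overlap is unchanged. Given either permuted assignment, the image of 0 is uniform in a community of size at least $n/(2K)$. Each of the two averaged terms is therefore at most $4K$ times the maximal risk of $\hat\sigma$. ∎

### B. Proof of Lemma 4.2

We have $\mathbb E|N|=O(n/\log n)$, and the labels outside $N$ are uniform. So $\tau$ fits with probability $1-o(1)$.

Given a fitting $\tau$, the variable $U_0$ is a sum of independent terms with total variance $O(E)$. Each slot contributes $O(\varepsilon_d^2\theta_d)$ to its mean. Only an $o(1)$ fraction of the dissolved slots through 0 are non-inner, so these contribute $o(E)$. For visible $d$, put $\mu^*(x)=\sqrt{\mu_d(x)\mu_d(\bar x)}$. This order contributes

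$$-(1+o(1))\sum_x\Big[\mu^*\log\frac{\mu^*}{\mu_d}-\mu^*+\mu_d\Big](x)=-(1+o(1))E_d,$$

since the logarithmic terms at $x$ and $\bar x$ cancel.

Consider the first sum in $U$. With $\tilde\vartheta_d=\vartheta_d/(1-\vartheta_d)$, each term equals

$$-\frac{\tilde p_d(1,\tau_e)-\tilde\vartheta_d}{1+\tilde\vartheta_d}+O(\kappa_d^2\theta_d^2).$$

By (4) and Lemma 3.1, the mean of the sum for uniform $\tau$ is $-\psi(t)+o(E)$. Changing one label changes the sum by $O(\sum_d\kappa_d\Delta_d/n)=O(\kappa w)$. The labels under $Q$ can be coupled to uniform labels with $O(\kappa\Delta)$ expected changes, which costs $O(wE)$ in $L^1$. The variance for uniform labels is $O(n\kappa^2w^2)=O(wE)$.

Given $\mathcal G$, the second sum has independent terms. We have $\mathbb E\sum_j(W^\circ_{0j})^2=O(\Delta)$ and $\mathbb E\sum_{j\in N}(W^\circ_{0j}-1)=O(w\Delta)$. Under $\pi$, the function $s$ has mean zero and $\log(K\pi)$ has mean $O(\kappa^2)$. So the conditional mean is $O(wE)$ in $L^1$, and the expected conditional variance is $O(E)$. Since $w\to0$ and $E\to\infty$, Chebyshev's inequality finishes the proof. ∎

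### C. Proof of Lemma 4.3

We use three facts. First, let $B$ be a random set, and let $y_e\ge0$ be $\mathcal Y$-measurable weights. Comparison with independent inclusions having odds $y_e$ gives

$$H(B|\mathcal Y)\le\mathbb E\Big[\sum_ey_e-\sum_{e\in B}\log y_e\Big].\tag{6}$$

Second, a nonnegative integer variable of mean $v=o(1)$ has entropy at most $v(\log\frac1v+1+o(1))$. Third, Shearer's inequality [15] states that if every coordinate lies in $r$ of the sets $I$, then $\sum_IH(X_I|\mathcal Y)\ge rH(X|\mathcal Y)$.

*A symmetric system.* Fix $i\in[k]$, and let $M^{-i}$ be the colored link hyperedges whose color is not $i$. Let $B_d$ be the set of concealed hyperedges of order $d$ outside $M^{-i}$. Call all other colored slots *blocked*, and let $\chi$ be the set of blocked slots.

Each inner slot of order $d$ is independently in $B_d$ with probability $\rho_d$, and blocked with probability $(k'-1)\rho_d$. This system is exchangeable over all $n_1=n_0+1$ nodes. Apart from the independent colors of blocked slots, knowing $(\mathcal G,M^{-i})$ is the same as knowing $\chi$ and $\sum_d\partial B_d$.

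Write $D=\binom d2$ and $\beta_d=\mathbb E|B_d|$. Each entry of $\partial B_d$ has mean $v_d=\Theta(\Delta_d/n)$, and $\binom{n_1}2v_d=D\beta_d$. Also

$$H(B_d|\chi)=\beta_d\big(\log\tfrac1{\rho_d}+1+o(1)\big).\tag{7}$$

*Part (a).* Let $Y=\partial B_d$ if $d$ is merged, and $Y=\partial B_d+\partial B_2$ if $d$ is drowned. We claim that

$$I(B_d;Y|\chi)\le D\beta_d\big(\log\tfrac1w+C\big).\tag{8}$$

In the merged case, sum the entropies of the entries and use $v_d=\Theta(w)$.

In the drowned case, $I(B_d;Y|\chi)=H(Y|\chi)-H(B_2|\chi)$. We bound this pair by pair, keeping only the information of whether the pair is blocked.

- A pair is blocked with probability $O(w)$, and then contributes $O(v_d\log n)$.
- An unblocked pair belongs to $B_2$ with a probability $y=\Theta(w)$. By concavity, the entropy of $\min\{Y_{ij},1\}$ exceeds that of $\mathrm{Ber}(y)$ by at most $v_d\log\frac1y$. The excess $(Y_{ij}-1)_+$ has mean $O(v_dw)$, and hence entropy $O(v_dw\log n)$.

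Since $w\log n\le1$, (8) follows.

By (7) and (8), $H(B_d|Y,\chi)\ge\beta_d(\log\lambda_d-C)$. By Shearer's inequality and exchangeability, the hyperedges through 0 have at least $d/n_1$ of this entropy. For the color-$i$ part $M_d^i$ of $M_d$, this says

$$H(M_d^i|\mathcal G_d,M^{-i})\ge\mathbb E|M_d^i|(\log\lambda_d-C).$$

Sum over $i$ by the chain rule. Forgetting the colors costs at most $\mathbb E|M_d|\log k$, which proves (a).

*Part (b).* We first show that for $d\in\mathcal M$,

$$H(\partial B_d|\chi)\ge\binom{n_1}2v_d\big(\log\tfrac1{v_d}+1-o(1)\big).\tag{9}$$

For $d=2$ this is (7). For $d\ge3$, give the slots independent uniform times in $[0,1]$. Given $\partial B_d$, expose the slots in decreasing time. When slot $e$ of time $z$ is reached, we know the projection of the unexposed hyperedges. The slot can be present only if it is a clique of that projection.

By Lemma 3.2(b), this happens with probability at most $v_d^D(z^D+\delta_n)$, for some $\delta_n\to0$. The main term counts covers by $D$ hyperedges, one for each pair. Apply (6) to this slot with

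$$y_e=\frac{\rho_d\,\mathbb 1\{e\text{ is such a clique}\}}{v_d^D(z^D+\delta_n)}.$$

Summing over $e$ and integrating over $z$ gives

$$H(B_d|\partial B_d)\le\beta_d\big(\log(v_d^D/\rho_d)+1-D+o(1)\big).$$

Subtracting this from (7) proves (9).

Let $v=\sum_{d\in\mathcal M}v_d$. The orders are independent, so (9) and the entrywise entropy bound for their sum give

$$H\Big((\partial B_d)_{d\in\mathcal M}\,\Big|\sum_{d\in\mathcal M}\partial B_d,\ \chi\Big)\ge\binom{n_1}2v\,\big(H(\alpha)-o(1)\big).$$

By Shearer's inequality, row 0 has at least $2/n_1$ of this entropy.

Let $X$ list the numbers of link hyperedges through each $j$, by color and by merged order. Let $\mathcal G'$ be $\mathcal G$ together with the colored concealed hyperedges of drowned orders. Summing over colors gives $H(X|\mathcal G')\ge kn_0vH(\alpha)-o(\Delta)$.

Given $(\mathcal G',O)$, the entries of $X$ at $j$ are known if $W^\circ_{0j}\le1$. Otherwise they have at most $C^{W^\circ_{0j}}$ possible values. Thus $H(X|\mathcal G',O)=O(w\Delta)$, and

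$$H(O|\mathcal G)\ge kn_0vH(\alpha)-o(\Delta).$$

Finally, the expected number of $j\in N^1$ with $O_j=d$ is $kn_0v_d+o(\Delta)$. So $\mathbb E\sum_j\log(1/\alpha(O_j))=kn_0vH(\alpha)+o(\Delta)$. Subtracting the entropy proves (b). ∎

### D. Proof of Lemma 4.4

*Step 1: the grouping is concealed.* Fix $d\in\mathcal U\setminus\{2\}$. Let $N_d$ be the set of $j\in N^1$ whose link hyperedge is not disclosed by $\mathcal G_d$. On $N_d$, all $b_j$ equal one law $b$, which is $\pi_d$ if $d$ is merged and $\pi_2$ if $d$ is drowned. We claim that

$$\mathcal K_d\triangleq\mathrm{KL}(\tau'_{N_d}|\mathcal G_d\,\|\,b^{\otimes N_d})=o(E).\tag{10}$$

Fix $T\ge1$ and put $J=\lceil T/\kappa_d^2\rceil$. Given the coloring, draw $J$ independent copies $\vec\tau=(\tau^1,\dots,\tau^J)$ of $\tau'_{N_d}$. Let $\varphi=\omega_d/b^{\otimes(d-1)}=1+O(\kappa_d)$. For a link slot $e$ of order $d$, put $\Phi_e=\prod_{l\le J}\varphi(\tau_e^l)$ if $e\setminus\{0\}\subseteq N_d$, and $\Phi_e=1$ otherwise.

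Given $(M_d,\mathcal G_d)$, the density of $\vec\tau$ with respect to i.i.d. labels from $b$ is $\prod_{e\in M_d}\Phi_e$. Divergence from a product law is superadditive, so

$$J\mathcal K_d\le\mathrm{KL}(\vec\tau|\mathcal G_d\,\|\,b^{\otimes})=\mathbb E\sum_{e\in M_d}\log\Phi_e-H(M_d|\mathcal G_d)+H(M_d|\mathcal G_d,\vec\tau).$$

Let $\mathcal C\supseteq M_d$ be the set of link slots of order $d$ that are cliques in the projection of the undisclosed concealed hyperedges. It is determined by $\mathcal G_d$. Bound the last entropy by (6) with $y_e=\mathbb 1\{e\in\mathcal C\}\Phi_e/\lambda_d$. The terms $\log\Phi_e$ cancel, and Lemma 4.3(a) leaves

$$J\mathcal K_d\le C\Delta_d+\frac1{\lambda_d}\,\mathbb E\sum_{e\in\mathcal C}\Phi_e.\tag{11}$$

Call $e\in\mathcal C$ *bad* if, apart from node 0, it shares with some member of $M_d$ at least two nodes (merged case) or at least one node (drowned case).

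Condition on the coloring, and suppose $e\setminus\{0\}\subseteq N_d$. If $e$ is not bad, its labels are i.i.d. from $b$, so $\Phi_e$ has mean 1. In every case, the law $P_e$ of its labels is within $O(\kappa_d)$ of $b^{\otimes(d-1)}$. Therefore

$$\sum_xP_e(x)\varphi(x)=1+\sum_x\big(P_e-b^{\otimes(d-1)}\big)(x)\,(\varphi(x)-1)\le1+C\kappa_d^2,$$

and $\Phi_e$ has mean at most $e^{CT}$.

By Lemma 3.2(b), $\mathbb E|\mathcal C|=O(\lambda_d\Delta_d)$, and the expected number of bad slots is $o(\lambda_d\Delta_d)$. So (11) gives $\mathcal K_d\le(C+o(1)e^{CT})E/T$. Letting $n\to\infty$ and then $T\to\infty$ proves (10).

*Step 2: summing over orders.* Let $\pi'_j$ be the law of $\tau'_j$ given the coloring and $\tau'_{<j}$. Write $\pi'_j-b_j=\sum_{d\ge3}\xi_j^d$, where $\xi_j^d$ equals $\pi'_j-b_j$ if $j$ lies in an isolated hyperedge of order $d$, and is 0 otherwise.

The conditional mean of $\xi_j^d$ given $(\mathcal G_d,\tau'_{<j})$ vanishes outside $N_d$. On $N_d$, it is the conditional law of $\tau'_j$ minus $b$. Given $\mathcal G_d$, the labels outside $N_d$ are independent of those inside. Pinsker's inequality and the chain rule therefore give

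$$\mathbb E\sum_j\big\|\mathbb E[\xi_j^d|\mathcal G_d,\tau'_{<j}]\big\|^2\le2\mathcal K_d.$$

Each $\mathcal G_d$ determines $(\mathcal G,O)$. By Jensen's inequality and the triangle inequality,

$$\mathbb E\sum_j\big\|\mathbb E[\pi'_j-b_j|\mathcal G,O,\tau'_{<j}]\big\|^2=o(E).\tag{12}$$

*Step 3: the orders are concealed.* Compare the law of $(O,\tau')$ given $\mathcal G$ with the law under which $O_j\sim\alpha$ and $\tau'_j\sim b_j$, independently over $j$. Expose $O$ first and then $\tau'$. By Lemma 4.3(b), (12) and the bound $\mathrm{KL}(P\|b_j)\le C\|P-b_j\|^2$, the divergence is $o(\Delta)+o(E)=o(\Delta)$.

Now expand the same divergence in the order $O_1,\tau'_1,O_2,\tau'_2,\dots$. Pinsker's and Jensen's inequalities give

$$\mathbb E\sum_{j\in N^1}\big\|\mathbb P(O_j\in\cdot\,|\mathcal G,\tau'_{<j})-\alpha\big\|^2=o(\Delta).$$

For $d\in\mathcal M$, we have $\|\pi_d-\pi\|=O(\kappa)$. Moreover $\|\sum_{d\in\mathcal M}\alpha(d)\pi_d-\pi\|=o(\kappa)$. Indeed, the weights of merged orders in $\pi$ are $\alpha(d)+o(1)$, and a drowned order shifts $\pi$ by $O(\kappa_d\Delta_d/\Delta)=o(\kappa)$. Hence

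$$\mathbb E\sum_j\big\|\mathbb E[b_j-\pi|\mathcal G,\tau'_{<j}]\big\|^2=o(\kappa^2\Delta)=o(E).$$

Since $\hat\pi_j=\mathbb E[\pi'_j|\mathcal G,\tau'_{<j}]$, this and (12) prove the lemma. ∎

### E. Proof of Lemma 4.5

Write $\Lambda(M,\tau)=\sum_{e\in M}\log\phi_{|e|}(\tau_e)$. Let $c_j$ be the sum of $\kappa_{|e|}$ over the link hyperedges through $j$, and let $c_j^\times$ be the same sum over the non-isolated ones. A link hyperedge is non-isolated with probability $O(w)$, and $\sum_d\kappa_d\Delta_d=O(\sqrt{E\Delta})$. Expanding the squares gives

$$\mathbb E\sum_jc_j^2=O(E),\qquad\mathbb E\sum_j(c_j^\times)^2=O(wE).\tag{13}$$

Put $\zeta(M)=\max\{0,\log\mathbb E_Q[e^{\Lambda}|M]\}$. The isolated hyperedges contribute independent factors of mean 1 to $e^\Lambda$. The rest of $\Lambda$ has nonpositive mean and bounded differences $O(c_j^\times)$. By the bounded-differences inequality and (13), $\mathbb E\zeta=o(E)$.

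Let $F'=\log\mathbb E_Q[e^{\Lambda-\zeta}|\mathcal G,\tau]\le F$. Since $\mathbb Ee^{F'}\le1$, we have $\mathbb EF'_+\le1$. By Markov's inequality it suffices to prove $\mathbb EF'\ge-o(E)$.

Start from the planted labels $\tau'$. For each $j\in N$, generate $\tau_j$ from $\tau'_j$ by the maximal coupling of $\hat\pi_j$ and $\pi$, using fresh randomness. Given $\mathcal G$, the resulting labels are i.i.d. from $\pi$. So $(\mathcal G,\tau_N)$ has its $Q$-law, although $\tau_N$ now depends on $M$. The Gibbs variational inequality, applied for each $(\mathcal G,\tau_N)$, gives

$$\mathbb E_QF'\ge\mathbb E\Lambda(M,\tau)-\mathbb E\zeta-I(M;\tau_N|\mathcal G),\tag{14}$$

where the right side refers to the coupling.

By data processing,

$$I(M;\tau_N|\mathcal G)\le I(M;\tau'|\mathcal G)\le\mathrm{KL}(\tau'|M\,\|\,\pi^{\otimes N}).$$

Each isolated hyperedge contributes $\mathrm{KL}(\omega_d\|\pi^{\otimes(d-1)})$ both to the last quantity and to $\mathbb E\Lambda(M,\tau')$. Each non-isolated hyperedge contributes $O(\kappa_d^2)$ to either one, since its labels are independent with laws within $O(\kappa)$ of $\pi$. The two quantities thus differ by $O(wE)$.

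Finally, given the coloring and $\tau'$, the probability that $\tau_j\ne\tau'_j$ is

$$\Big(1-\frac{\pi(\tau'_j)}{\hat\pi_j(\tau'_j)}\Big)_+\le C\|\hat\pi_j-\pi\|.$$

By Cauchy–Schwarz, (13) and Lemma 4.4,

$$\mathbb E|\Lambda(M,\tau)-\Lambda(M,\tau')|\le C\,\mathbb E\sum_jc_j\|\hat\pi_j-\pi\|=o(E).$$

Substituting in (14) completes the proof. ∎

## APPENDIX B: PROOFS FOR THE UPPER BOUND

### A. Proof of Lemma 5.1

It suffices to treat one visible order $d$. After dividing by $\kappa_d$, the weights are bounded and the required accuracy is $\delta mE/\kappa_d$. It also suffices to prove the bound under $\mathbb P_\sigma$ for every $B$. Indeed, $\mathbb E_\sigma(d\mathbb P_{\sigma'}/d\mathbb P_\sigma)^2\le e^{CmE}$, so Cauchy–Schwarz transfers it to $\mathbb P_{\sigma'}$.

*Packings.* Let $d\le u\le L$, and let $f$ be bounded positive weights on a family of $u$-sets meeting $Z$. Define $\Psi_f(W)$ as the maximum of $\langle f,x\rangle$ over nonnegative integer vectors $x$ on this family, subject to

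$$x_S\le W_{ij}\ \text{ for all }\{i,j\}\subseteq S,\qquad\partial x\le2^LW.$$

Let $a_S(A)$ count the hyperedges containing $S$. Then $\partial a(A)\le2^{L-2}\partial A$, so $a(A)$ is feasible for $\partial A$. Put

$$\Xi_f(A)=\Psi_f(\partial A)-\langle f,a(A)\rangle.$$

The statistic $\langle f,a(A)\rangle$ is linear in $A$. It has weights $f$ in order $u$, zero weights in lower orders, and bounded weights on higher-order slots meeting $Z$. Split weights into positive and negative parts, and use downward induction on $u$. This writes our statistic as a function of $W$ plus a bounded number of terms $\pm\Xi_f$. It remains to show that each $\Xi=\Xi_f$ is concentrated around a constant.

*Monotonicity and increments.* The sum of vectors feasible for $W$ and for $W'$ is feasible for $W+W'$. Hence $\Xi$ is nondecreasing in $A$.

Suppose one entry $W_{ij}$ drops by 1. At most $2^L$ sets through $i,j$ have $x_S=W_{ij}$. Lowering each of these by 1, and removing at most $2^L$ further copies, restores feasibility. So one hyperedge changes $\Xi$ by at most $C$.

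*Certificates.* Let $x$ be optimal for $\partial A$, and put $z=(x-a(A))_+$. Form $R\subseteq A$ by taking

- $\min\{(\partial z)_{ij},W_{ij}\}$ hyperedges through each pair $i,j$;
- for each $S$ and each $\{i,j\}\subseteq S$, a set of $z_S$ hyperedges that contain $i,j$ but not $S$. These exist because $x_S\le W_{ij}$.

Then $|R|\le C\|z\|$. We check that $x'=x-a(A\setminus R)$ is feasible for $\partial R$.

If $x_S<a_S(A)$, optimality forces $(\partial x)_{ij}=2^LW_{ij}$ for some pair in $S$. Then $(\partial z)_{ij}\ge W_{ij}$, so $R$ contains every hyperedge through that pair and $a_S(A\setminus R)=0$. Hence $x'\ge0$.

Next, $x'_S\le z_S+a_S(R)\le(\partial R)_{ij}$ for $\{i,j\}\subseteq S$. For the last constraint, suppose first that $R$ contains all hyperedges through $i,j$. Then it follows from $x'\le x$. Otherwise $(\partial z)_{ij}\le(\partial R)_{ij}$, and it follows from $x'\le z+a(R)$.

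Thus $\Xi(R)\ge\Xi(A)$. Consequently, for every hypergraph $A'$,

$$\Xi(A')\ge\Xi(R\cap A')\ge\Xi(A)-C|R\setminus A'|.\tag{15}$$

*Certificates are small.* Let $Y$ be the largest number of pairwise disjoint proper covers of $u$-sets meeting $Z$. Let $A^*$ be the union of such a family.

If $z_S>0$, every pair in $S$ lies in a hyperedge not containing $S$. By maximality, for some pair $i,j$ in $S$ all such hyperedges belong to $A^*$. Charge $z_S$ to this pair, and note that $z_S\le(\partial A^*)_{ij}$.

If some hyperedge through $i,j$ lies outside $A^*$, it contains every set charged to the pair, so there are at most $2^L$ such sets. Otherwise $W_{ij}=(\partial A^*)_{ij}$. In both cases the total charge is at most $2^L(\partial A^*)_{ij}$. Therefore $|R|\le C\|z\|\le CY$.

Visibility gives $w^{\binom d2}\ll\theta_d\le wn^{2-d}$, that is, $w\ll n^{-2/(d+1)}$. So $w^{\binom u2}\le n^{1-u}$ for $u>d$. By Lemma 3.2(a), the expected total number $\bar Y$ of proper covers of $u$-sets meeting $Z$ satisfies

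$$\bar Y\le Cm\max\{1,\lambda_d\Delta_d\}=o(mE/\kappa_d^2).$$

Fix a small $\zeta>0$, and put $y=\lceil\zeta mE/\kappa_d^2\rceil$. Disjoint covers occur independently. Hence, for large $n$,

$$\mathbb P\{Y\ge y\}\le\bar Y^y/y!\le(e\bar Y/y)^y\le e^{-2BmE}.$$

*Concentration.* Talagrand's inequality [16] states that $\mathbb P(\mathcal A)\,\mathbb P\{d_T(\cdot,\mathcal A)\ge r\}\le e^{-r^2/4}$ on a product space. Here $d_T$ is the supremum of the weighted Hamming distances to $\mathcal A$, over nonnegative weights of unit Euclidean norm. Using weights $\mathbb 1_R/\sqrt{|R|}$ and (15), we get, for all real $v$ and $r>0$,

$$\mathbb P\{\Xi\le v\}\,\mathbb P\{\Xi\ge v+r,\ Y<y\}\le e^{-cr^2/y}.$$

Take $r=\delta mE/\kappa_d$. Choose first $v$, and then $v+r$, to be a median of $\Xi$. It follows that $\Xi$ is within $r$ of its median except with probability

$$Ce^{-c\delta^2mE/\zeta}+e^{-2BmE}.$$

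Since $\delta$, $B$ and then $\zeta$ are arbitrary, the lemma follows. ∎

### B. Proof of Lemma 5.2

*1) Case $m\le\gamma n$:* Rename the labels of $\sigma'$ so that it differs from $\sigma$ on a set $Z$ of size $m$. Let $t$ maximize $\psi$, and put

$$h_e=\begin{cases}\frac12\log\big(p_{|e|}(\sigma_e)/p_{|e|}(\sigma'_e)\big),&|e|\in\mathcal V,\\[3pt] t\sum_{i\in e\cap Z}\sum_{j\in e\setminus Z}\big(\mathbb 1\{\sigma_j=\sigma_i\}-\mathbb 1\{\sigma_j=\sigma'_i\}\big),&|e|\in\mathcal U.\end{cases}$$

Let $T=\sum_eh_e(A_e-\theta_{|e|})$. By independence,

$$-\log\mathbb E_\sigma e^{-T}\ge\sum_e\Big[p_{|e|}(\sigma_e)(1-e^{-h_e})-\theta_{|e|}h_e\Big].$$

Each bracket is $O(\theta_d\kappa_d^2)$. Slots meeting $Z$ more than once therefore contribute $O(\gamma mE)$.

Consider the slots meeting $Z$ only in $i$. Rename $\sigma_i,\sigma'_i$ as $1,2$, and replace all community sizes outside $Z$ by $n'$. This changes their sum by $O((\gamma+\eta)E)$. The terms $\theta_dh_e$ now cancel between $x$ and $\bar x$. By (2), what remains is $E_W$.

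Hence $\mathbb E_\sigma e^{-T}\le\exp(-m(E_W-C\gamma E))$. By symmetry, the same bound holds for $\mathbb E_{\sigma'}e^{T}$. Approximate $T$ by Lemma 5.1 and the remark after it, with $\delta=\gamma$ and $B=1$. Deciding by the sign of the approximation gives the stated bound, by Markov's inequality.

*2) Case $m>\gamma n$:* Partition the nodes into cells according to $(\sigma_i,\sigma'_i)$. Call a cell *large* if it has at least $\gamma n/K^2$ nodes. Every row and every column contains a large cell. Some column contains two, say $(a,b)$ and $(a',b)$. Otherwise the large cells would define a renaming at distance less than $\gamma n$.

We find weights covered by Lemma 5.1 and the remark after it, with $Z=[n]$, such that

$$\sum_eh_e\big(p_{|e|}(\sigma_e)-p_{|e|}(\sigma'_e)\big)\ge c_\gamma nE.\tag{16}$$

Suppose first that $E_d\ge cE$ for some visible $d$. As in Lemma 3.1, choose $x$ with $|p_d(a,x)-p_d(a',x)|\ge\varepsilon_d\theta_d/d$. Choose $y$ such that every cell $(x_l,y_l)$ is large. Then $p_d(b,y)$ differs from $p_d(a,x)$ or from $p_d(a',x)$ by at least $\varepsilon_d\theta_d/(2d)$. So the two models differ by this much on at least $c_\gamma n^d$ slots. The weights

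$$h_e=\kappa_d\,\mathrm{sign}\big(p_d(\sigma_e)-p_d(\sigma'_e)\big)$$

in order $d$ satisfy (16).

Otherwise $\max\psi\ge cE$. Since $\psi''\le-c\Delta$, we have $|\psi'(0)|\ge c\sqrt{E\Delta}$. Put $g_{ij}=\mathbb 1\{\sigma_i=\sigma_j\}-\mathbb 1\{\sigma'_i=\sigma'_j\}$. The two large cells give $\sum_{i<j}g_{ij}^2\ge c_\gamma n^2$.

Subtract $\theta_d$ from $p_d$, and replace the community sizes by $n'$. This shows that the expected numbers of dissolved hyperedges through $i,j$ under the two models differ by

$$\frac{\psi'(0)}{n'}\,g_{ij}+o\Big(\frac{\sqrt{E\Delta}}n\Big).$$

Hence the weights $h_e=\kappa\,\mathrm{sign}(\psi'(0))\sum_{\{i,j\}\subseteq e}g_{ij}$ on the dissolved slots satisfy (16).

In both situations, $\sum_eh_eA_e$ has bounded independent terms and variance $O(nE)$. Approximate it to within a quarter of the gap in (16), and compare the approximation with the midpoint of the two means. Bernstein's inequality and Lemma 5.1 bound both errors by $\exp(-c'_\gamma nE)$. ∎
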